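# Limits of dynamic information routing in phase oscillator networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switching between collective states can reroute signals through an oscillator network without changing its wiring. How large must the network be to deliver $n$ signals to $n$ targets in any requested order? Here we study this question for phase oscillators whose coupling functions have at most $K$ harmonics, in linear response to independent Gaussian signals with a common spectrum. With fixed parameters, stable phase-locked states and $K\le n$, we show that $\Theta(n\log n/\log(K+1))$ oscillators are necessary and sufficient, both for perfect delivery and for any fixed positive average fidelity. As $n$, $K$ and $N/n$ tend to infinity, the best network of $N$ oscillators delivers $(1+o(1))\min\{n,\,N\log K/\log n\}$ signals. Retuning all intrinsic frequencies with unlimited precision saves at most a factor $O(\log\log n)$ in size, even with arbitrary feedback and unbounded gains. It leaves the asymptotic formula unchanged if $\log K\gg\log\log n$. The limit is due to phase locking: using periodic reference states, free-running clocks and widely separated frequencies, a fixed network of $4n+1$ sinusoidally coupled oscillators serves every request with fidelity arbitrarily close to one.

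---

Many networks must let different pairs of their units communicate at different times. In the brain, phase relations between oscillations have been proposed to make this selection [1]. Kirst, Timme and Battaglia [2] developed a theory of such routing, in which signals travel as small fluctuations around a collective reference state. They changed the routes by switching between coexisting states, by tuning intrinsic frequencies and by modifying a few links. They also showed that modular networks support combinatorially many routing patterns, and that non-stationary states produce time-dependent ones.

A large repertoire, however, need not contain the pattern that is wanted. Later work has prescribed phase relations by tuning parameters [3] and designed networks with exponentially many stable states [4], without determining which transfers of signals these states can provide. For relay networks the corresponding question is classical: of order $n\log n$ switches are necessary [5] and sufficient [6] to realize all permutations. The lower bound counts discrete settings, so it says nothing about continuous tuning and interference. These can be powerful. A Fourier transform and one phase shifter per port can connect every input to every output in $n$ settings (cf. [7]), whereas switching graphs for the $n$ cyclic shifts need of order $n\log n$ edges [8]. Information-theoretic bounds on the phase shifts in programmable interferometers [9] concern unitary feedforward devices. Oscillator networks, in contrast, have feedback, and their gain is unbounded near bifurcations.

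Here we derive a limit on phase-locked routing that covers all three interventions of [2] and makes no assumption on topology, coupling strengths or stability margins. Its central step bounds the information contained in the minors of the network's transfer matrix. We then construct multi-stable networks that attain the limit for fixed parameters, including its leading constant when the coupling has many harmonics. Finally, we construct a network that beats the limit by using periodic reference states.

These results measure how far the mechanism of [2] can be pushed. Routing one signal to one of $n$ places costs $\log n$ nats, and a phase-locked oscillator with many harmonics and fixed parameters supplies about $\log K$ of them. An oscillator that need not lock is subject to no such bound.

## I. Routing on Demand via Collective Dynamics

We consider $N$ phase oscillators driven by $n$ weak signals,

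$$
\frac{d}{dt}\phi_a=\omega_a+\sum_{b\ne a}\gamma_{ab}(\phi_a-\phi_b)+\varepsilon\sum_{i=1}^{n}B_{ai}u_i(t).\tag{1}
$$

Each coupling function $\gamma_{ab}$ is a real trigonometric polynomial of degree at most $K\ge1$. The input matrix $B$ is arbitrary but fixed. The units $j=1,\dots,n$ are the *targets*, and $N\ge n\ge3$. The signals $u_i$ are independent, centered, stationary Gaussian processes with the same spectral density $S$, normalized by $\int S(\nu)\,d\nu=\mathbb E u_i^2=1$. Logarithms are natural, and $c$ denotes absolute positive constants.

As in [2], we expand $\phi=\phi^{(\mathrm{ref})}+\varepsilon x+\dots$ around a solution without signals. All statements concern the linear response $x$ after transients. We let a target use the entire record of its phase velocity, and define the *fidelity* of signal $i$ at target $j$ by

$$
\rho_{ji}=1-\sup_t\,\mathbb E\Big(u_i(t)-\mathbb E\big[u_i(t)\mid \dot x_j(s),\ s\in\mathbb R\big]\Big)^2 .\tag{2}
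$$

This is the fraction of the signal's variance that the best decoder recovers. By Gaussianity and data processing, the delayed mutual information between $u_i(t)$ and $\dot x_j(t+d)$ is at most $-\frac12\log(1-\rho_{ji})$ at every lag $d$.

A reference state is *phase-locked* if $\phi_a^{(\mathrm{ref})}=\Omega t+\theta_a$. Its Jacobian $G$ has off-diagonal entries $G_{ab}=-\gamma_{ab}'(\theta_a-\theta_b)$ and zero row sums. The state is *stable* if the eigenvalue zero is algebraically simple and all other eigenvalues have negative real part. Let $C=[I_n\ \ 0]$ select the targets. For a stable state (Methods),

$$
\rho_{ji}=\int S(\nu)\,\frac{|H_{ji}(\nu)|^2}{\sum_l|H_{jl}(\nu)|^2}\,d\nu,\qquad H(\nu)=C(\mathrm i\nu I-G)^{-1}B,\tag{3}
$$

where $0/0=0$. In particular, $\sum_i\rho_{ji}\le1$.

A *request* is a permutation $\sigma$, meaning that target $j$ wants signal $\sigma(j)$. The network may answer each request with a different reference state. Its *throughput* is

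$$
R=\frac1{n!}\sum_\sigma\ \sup_{\text{available states}}\ \sum_{j=1}^n\rho_{j\sigma(j)} ,\tag{4}
$$

with $R=0$ if no state is available. Perfect routing gives $R=n$. Requiring only $R\ge\eta n$ for a small constant $\eta>0$ permits strong crosstalk and even complete failure on most requests.

## II. Limits of Phase-Locked Routing

**Theorem 1.** *Consider any network (1) whose available states are stable and phase-locked.*

*(a) If all parameters are fixed, then*

$$
R\log n\le N\log(4K)+2n.\tag{5}
$$

*(b) Suppose that all intrinsic frequencies, and the coupling functions of $L\ge0$ prescribed links, may be reset arbitrarily for each request. Then*

$$
R\log n\le N\log K+c\,(N+L)\log\log n.\tag{6}
$$

Part (a) adapts Shannon's argument [5] to imperfect delivery and combines it with an algebraic count of equilibria in the tradition of [10]. A fixed network has at most $(4K)^{N-1}$ stable locked states. This also caps the number of routing patterns that these states produce, however the patterns are measured.

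Part (b) is the main lower bound on network size. The choice $\omega_a=\Omega-\sum_b\gamma_{ab}(\theta_a-\theta_b)$ turns any phase configuration into a locked state, so there is now a continuum of states. Nevertheless, a sinusoidally coupled network with $R\ge\eta n$ needs

$$
N+L\ge c\,\eta\,\frac{n\log n}{\log\log n}.
$$

This holds even if all $N(N-1)$ links are present and were designed for the task.

## III. Mechanism Limiting Continuous Interventions

The usual way to control a continuum of settings is to count sign or zero patterns of polynomials from their degrees and their number of variables [11, 12]. Applied to the entries of $H$, this cannot give (6). For example, the entries

$$
T_{ji}=\prod_{l\ne j}(w_l-i)
$$

are multilinear in only $n$ parameters. Yet at $w_l=\sigma(l)$ they are nonzero exactly when $i=\sigma(j)$, so they realize every request.

A network has more structure. After multiplication by one common denominator, *every minor* of $H$ has low degree in each parameter, whatever the size of the minor. To use this, we regard the squared minors as a determinantal probability distribution [13]. The covariances of this distribution reveal, up to a small error, how strongly each signal reaches each target. They can all be estimated from $k=O(\log^7 n)$ independent samples.

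On the other hand, the amplitude of a sequence of $k$ samples is a product of $k$ minors. Such products lie in a space whose dimension grows by a factor $O(Kk)$ per phase and $k+1$ per remaining parameter. As in quantum state discrimination [14, 15], this dimension limits how many distributions can be told apart. Each oscillator therefore contributes at most $\log K+O(\log\log n)$ nats. The argument never uses the size of a coefficient, which is why high gain and resonances do not affect it.

## IV. Optimal Routing via Multi-Stability

**Theorem 2.** *For all $n\ge3$, $1\le m\le n$ and $K\ge1$ there is a network (1) with fixed parameters and*

$$
N\le(1+\alpha_K)\frac{m\log n}{\log(K+1)}+cn\tag{7}
$$

*that has the following property. For every request $\sigma$ there is a stable phase-locked state in which each target $j\le m$ responds only to signal $\sigma(j)$, with $\rho_{j\sigma(j)}=1$. The numbers $\alpha_K$ depend only on $K$, are bounded, and are $O(\log\log K/\log K)$ as $K\to\infty$.*

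The construction places oscillators on a switching graph built from concentrators, following Pinsker and Bassalygo [16, 17]. For large $K$, each oscillator can rest at many equally spaced phases. A switching link transmits fluctuations when its two ends are in phase, and has zero slope at all other rest phases. Serving a request then amounts to coloring pieces of disjoint paths so that neighboring pieces have different phases. The same oscillator stores the route and carries the signal, which gives the leading constant one in (7).

**Corollary.** *Consider routing by stable phase-locked states.*

*(i) Fix $0<\eta\le1$ and let $K\le n$. With fixed parameters, the smallest network with $R\ge\eta n$ has $\Theta(n\log n/\log(K+1))$ units. Tuning all frequencies and $O(N)$ links reduces this by at most a factor $O(1+\log\log n/\log(K+1))$. The constants may depend on $\eta$.*

*(ii) Let $n$, $K$ and $N/n$ tend to infinity. The supremum of the throughput over networks with fixed parameters and at most $N$ units is*

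$$
R_{\max}=(1+o(1))\min\Big\{n,\ \frac{N\log K}{\log n}\Big\}.\tag{8}
$$

*If also $\log K/\log\log n\to\infty$, then (8) remains true when all frequencies and $O(N)$ links are tunable.*

In the last regime, switching between states of one unchanged network is asymptotically as effective as retuning every oscillator with unlimited precision.

## V. Routing on Time-Dependent Reference States

The time-dependent states considered in [2] are strictly more powerful than locked ones. We call a unit a *clock* if it receives neither coupling nor signals.

**Theorem 3.** *For every $n\ge3$, signal spectrum $S$ and $\delta>0$ there is a network (1) with fixed parameters, $K=1$ and $N=4n+1$, containing $n+1$ clocks, that has the following property. For every map $\sigma:\{1,\dots,n\}\to\{1,\dots,n\}$ there is a periodic reference state with $\rho_{j\sigma(j)}\ge1-\delta$ for all $j$. This state is exponentially stable against perturbations of all units other than the clocks.*

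This size is optimal up to a constant factor, since there are $n$ targets. The network also serves requests in which several targets want the same signal.

Each signal rides on its own carrier frequency. Selecting partners by frequency is the FM principle of Hoppensteadt and Izhikevich [18]. Here, however, no frequency may be tuned, so a target must *remember* one of $n$ carriers. We show that two sinusoidally coupled phase oscillators can do this, by emulating a second-order phase-locked loop [19] with $n$ coexisting attractors.

## VI. Discussion

The results above determine the size of a universal phase-locked router with fixed parameters: up to a constant factor for all $K\le n$, and asymptotically in the regime of (8). Because Theorem 1 allows arbitrary wiring, modular or hierarchical designs cannot improve on it. Part (b) also limits remote control by local interventions, as long as the resulting states are locked.

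One gap remains. With continuous tuning and few harmonics, our bounds differ by up to a factor $O(\log\log n)$. We do not know whether a tuned sinusoidal network can gain this factor. The gap is bounded once $K$ exceeds any fixed positive power of $\log n$.

Theorem 3 shows that the locking assumption cannot be removed. Its advantage does not come merely from the neutral phases of the clocks, because the proposition behind Theorem 1(b) applies to all constant phase configurations. The price is a wide range of frequencies and coupling strengths, which we have not optimized. How network size trades off against this range is a natural next question. Finite signal amplitudes, signals with different spectra and encoding at the sources are also outside our analysis.

## Methods

*Fidelity in a locked state.* The linear response obeys $\dot x=Gx+Bu$. Stability implies that $Ge^{Gs}$ decays exponentially. After transients,

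$$
\dot x(t)=Bu(t)+\int_0^\infty Ge^{Gs}Bu(t-s)\,ds
$$

is therefore stationary, and the target velocities have transfer matrix $\mathrm i\nu H(\nu)$. For Gaussian signals, the conditional expectation in (2) is the orthogonal projection onto the closed span of the variables $\dot x_j(s)$. In the spectral representation it projects, at each $\nu\ne0$, the $i$-th unit vector onto the line spanned by row $j$ of $H(\nu)$. This gives (3).

*Random requests.* We write $\mathbb E_\sigma$ for the average over permutations.

**Lemma 1.** *Let $\mathcal Q$ be a finite nonempty set of nonnegative $n\times n$ matrices with row sums at most one. Then*

$$
\log n\cdot\mathbb E_\sigma\max_{Q\in\mathcal Q}\sum_jQ_{j\sigma(j)}\le\log|\mathcal Q|+n\log(2e).
$$

*Proof.* Convexity gives $n^q\le1+nq$ for $0\le q\le1$. Enlarging the sum over permutations to a sum over all maps, we obtain

$$
\mathbb E_\sigma\, n^{\sum_jQ_{j\sigma(j)}}\le\frac1{n!}\prod_j\sum_i(1+nQ_{ji})\le\frac{(2n)^n}{n!}\le(2e)^n .
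$$

Now bound the maximum of the exponentials by their sum over $\mathcal Q$, and apply Jensen's inequality. ∎

*Proof of Theorem 1(a).* Fix $\theta_N=0$ and use $\cos\theta_a$ and $\sin\theta_a$, for $a<N$, as unknowns. They satisfy $N-1$ circle equations of degree two. Equating the velocity of unit $a$ with that of unit $N$ gives $N-1$ further equations of degree at most $2K$.

The derivative of the latter equations along the circles is the map induced by $G$ on $\mathbb R^N/\mathbb R(1,\dots,1)$. This map is invertible at a stable state. Stable states are thus nonsingular solutions, and Bézout's theorem allows at most $2^{N-1}(2K)^{N-1}$ of them. Apply Lemma 1 to their fidelity matrices and use $\log(2e)<2$. ∎

*A bound for continuous families.* Let $M(z,w)$ be an $N\times N$ matrix in which $N+L$ prescribed entries are independent complex variables $w_l$. Let every other entry $M_{ab}$ be a fixed Laurent polynomial in $z_a/z_b$, with exponents between $-K$ and $K$, where $|z_a|=1$. Wherever $M$ is invertible, set $H=CM^{-1}B$. Let $T=\operatorname{diag}(v_1,\dots,v_n)H$ be obtained by scaling each nonzero row of $H$ to unit length.

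**Proposition.** *Put $k=\lceil18(\log n)^6\log(12n^2)\rceil$ and $D=(4Kk+1)^N(k+1)^{N+L+n}$. Then*

$$
\log n\cdot\mathbb E_\sigma\sup_{z,w}\sum_j|T_{j\sigma(j)}|^2\le\log D+4n.\tag{9}
$$

*Proof. Step 1: damping large singular values.* Let $\lambda=1/\log n$, and define

$$
\tilde T=(I+\lambda^2TT^*)^{-1}T,\qquad Q_{ji}=|\tilde T_{ji}|^2 .
$$

Since $\tilde T\tilde T^*\preceq TT^*$, the row sums of $Q$ are at most one. The singular values $s_a$ of $T$ satisfy $\sum_a s_a^2\le n$. The trace norm of the difference is therefore

$$
\|T-\tilde T\|_1=\sum_a\frac{\lambda^2s_a^3}{1+\lambda^2s_a^2}\le\frac\lambda2\sum_as_a^2\le\frac{\lambda n}2 .
$$

For any matrix $X$, the sum $\sum_j|X_{j\sigma(j)}|$ equals $\operatorname{tr}(UX)$ for a suitable unitary $U$, and so is at most $\|X\|_1$. All entries of $T$ and $\tilde T$ have modulus at most one. Hence, for every $\sigma$,

$$
\sum_j|T_{j\sigma(j)}|^2\le\sum_jQ_{j\sigma(j)}+2\|T-\tilde T\|_1\le\sum_jQ_{j\sigma(j)}+\lambda n.\tag{10}
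$$

*Step 2: a distribution that reveals $Q$.* Let $A=[I_n\ \ \lambda T]$. For an $n$-element set $Y\subset\{1,\dots,2n\}$, let $A_Y$ consist of the corresponding columns. By the Cauchy–Binet formula,

$$
p(Y)=\frac{|\det A_Y|^2}{\det(AA^*)}
$$

is a probability distribution. With $\Pi=A^*(AA^*)^{-1}A$, the same formula gives

$$
\mathbb E\prod_{a\in Y}(1+t_a)=\frac{\det\big(A(I+\operatorname{diag}t)A^*\big)}{\det(AA^*)}=\det\big(I+(\operatorname{diag}t)\,\Pi\big).
$$

Comparing coefficients yields $\mathbb P(a\in Y)=\Pi_{aa}$ and, for $a\ne b$, $\mathbb P(a,b\in Y)=\Pi_{aa}\Pi_{bb}-|\Pi_{ab}|^2$. The upper right block of $\Pi$ is $\lambda\tilde T$. Thus

$$
\lambda^2Q_{ji}=\mathbb P(j\in Y)\,\mathbb P(n+i\in Y)-\mathbb P(j,\,n+i\in Y).\tag{11}
$$

Draw $k$ independent samples $\mathbf Y=(Y_1,\dots,Y_k)$. Define $\hat Q(\mathbf Y)$ by replacing the probabilities in (11) with empirical frequencies. At most $3n^2$ probabilities occur. By Hoeffding's inequality, the chance that any of them is misestimated by more than $\lambda^3/6$ is at most $6n^2e^{-k\lambda^6/18}\le\frac12$. Consequently,

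$$
\mathbb P\Big(\max_{j,i}|\hat Q_{ji}-Q_{ji}|\le\lambda/2\Big)\ge\tfrac12 .\tag{12}
$$

The estimator $\hat Q$ is the same for all parameter values.

*Step 3: a dimension bound.* Consider the nonzero vector $\Psi$ with components $\Psi_Y=\det M\cdot\det A_Y$. Put $\mathcal J=\{1,\dots,n\}\setminus Y$ and $\mathcal I=\{i:n+i\in Y,\ i\ge1\}$. These sets have equal size, and the Schur complement formula gives

$$
\Psi_Y=\pm\lambda^{|\mathcal J|}\Big(\prod_{j\in\mathcal J}v_j\Big)\det\begin{pmatrix}M&B_{\mathcal I}\\ C_{\mathcal J}&0\end{pmatrix}.\tag{13}
$$

Here $B_{\mathcal I}$ and $C_{\mathcal J}$ are the selected columns and rows, and the sign depends only on $Y$.

Treat the $v_j$ as independent variables, which only enlarges the family of vectors. The variable $z_a$ occurs only in row $a$ and column $a$ of the matrix in (13). Its exponent in $\Psi_Y$ therefore lies between $-2K$ and $2K$. Each $w_l$ and each $v_j$ has degree at most one.

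It follows that $\Psi^{\otimes k}$ is a combination of at most $D$ monomials with fixed vector coefficients. It thus lies in a subspace $E$ of dimension at most $D$ that does not depend on the parameters.

The probability $p^{\otimes k}(\mathbf Y)$ is the squared modulus of the $\mathbf Y$-component of the unit vector $\Psi^{\otimes k}/\|\Psi\|^k\in E$. By the Cauchy–Schwarz inequality, it is at most the $\mathbf Y$-th diagonal entry of the orthogonal projector onto $E$. Summing these entries gives

$$
\sum_{\mathbf Y}\ \sup_{z,w}\ p^{\otimes k}(\mathbf Y)\le D.\tag{14}
$$

*Step 4: covering.* Suppose that attainable matrices $Q^{(1)},\dots,Q^{(q)}$ have pairwise distances greater than $\lambda$ in the entrywise maximum norm. Their events in (12) are disjoint, and each has probability at least $\frac12$ under its own distribution. By (14), $q\le2D$.

A maximal such family therefore approximates every attainable $Q$ to within $\lambda$ in each entry. Apply Lemma 1 to this family and use (10). The left side of (9) is then at most

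$$
2\lambda n\log n+\log(2D)+n\log(2e)\le\log D+4n ,
$$

where the last inequality uses $n\ge3$. ∎

*Proof of Theorem 1(b).* For $\nu\neq0$ and any available state, $M=\mathrm i\nu I-G$ is invertible. It belongs to the family above, with $z_a=e^{\mathrm i\theta_a}$. The variables $w_l$ are the $N$ diagonal entries and the $L$ entries of the tunable links.

Choose any one available state for each request. The Proposition bounds the average of $\sum_j|T_{j\sigma(j)}|^2$ at every $\nu\ne0$. Integrate against $S$, use (3), and take the supremum over the choices. This gives $R\log n\le\log D+4n$. Finally,

$$
\log D\le N\log K+N\log(5k)+(N+L+n)\log(k+1).
$$

Since $n\le N$ and $\log(5k)=O(\log\log n)$, inequality (6) follows. ∎

*Switching graphs.* We use the standard probabilistic construction of concentrators [16], with explicit parameters.

**Lemma 2.** *Let $r\ge2$ and $P\ge1$ be integers, let $0<\beta\le1$, and put $d=2+\lceil\log(2e^2r)/\log(1+\beta)\rceil$. There is a bipartite graph with $rP$ inputs and $P$ outputs, with output degrees at most $\Delta=dr$, in which any set of at most $P/(1+\beta)$ inputs can be matched to distinct outputs.*

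*Proof.* Take the union of $d$ independent, uniformly random $r$-to-one maps from inputs to outputs. One such map sends $t$ given inputs into $t$ given outputs with probability $\prod_{l=0}^{t-1}\frac{rt-l}{rP-l}\le(t/P)^t$. Hall's condition therefore fails with probability at most

$$
\sum_{1\le t\le P/(1+\beta)}\binom{rP}t\binom Pt\Big(\frac tP\Big)^{dt}\le\sum_{1\le t\le P/(1+\beta)}\big[e^2r(1+\beta)^{2-d}\big]^t<1 .\qquad∎
$$

We call this graph a concentrator. Surplus inputs may be deleted.

Now put $h_*=\lfloor\log_rm\rfloor$ and $P_h=\lceil(1+\beta)\lceil m/r^h\rceil\rceil$, so that $P_{h-1}\le rP_h$. Build a layered graph in three stages.

1. Start with $n$ sources. Let $g\ge1$ be least with $r^gP_0\ge n$. Connect the sources by concentrators through layers of sizes $r^{g-1}P_0,\dots,rP_0,P_0$. The last layer is the *pool* of level zero. The intermediate layers have fewer than $2n$ vertices in total.
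2. For $h=1,\dots,h_*$, create a pool of $P_h$ vertices for each residue class modulo $r^h$. Feed it by a concentrator from the pool of the class modulo $r^{h-1}$ that contains it.
3. Connect every vertex of the last pool for the class of $j$ to target $j$, for each $j\le m$. This pool has $P_{h_*}\le2r\le\Delta$ vertices. Targets $j>m$ receive no edges.

A class modulo $r^h$ contains at most $\lceil m/r^h\rceil\le P_h/(1+\beta)$ of the first $m$ targets. Successive matchings therefore give, for every request, vertex-disjoint paths from source $\sigma(j)$ to target $j$ for all $j\le m$.

All in-degrees are at most $\Delta$. Moreover, $r^hP_h\le(1+\beta)m+3r^h$ and $\sum_{h\le h_*}r^h\le2m$. The number of vertices is thus

$$
V\le(1+\beta)\,m\log_rn+12n.\tag{15}
$$

*Proof of Theorem 2 for large $K$.* Choose $s=\lceil\log K\rceil$, $\beta=1/s$ and $r=\lfloor K/s^4\rfloor$. Then $d=O(s^2)$ and $\Delta=O(K/s^2)$. Put $\chi=2s\Delta+2$. For $K$ above an absolute constant $K_0$, we have $r\ge2$ and $2\chi-1\le K$.

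Group the layers by their index modulo $s$, and select the group with the fewest vertices. After each non-target vertex $v$ of this group insert a *relay* $v'$. It receives the single edge $v\to v'$ and takes over the outgoing edges of $v$. This adds at most $V/s$ vertices.

Make every vertex an oscillator, add a pacemaker, and give all units the same intrinsic frequency. Signal $i$ enters at source $i$ with weight one. Define

$$
\gamma_0(\vartheta)=-\frac{\sin\chi\vartheta}{\chi},\qquad\gamma_1(\vartheta)=\gamma_0(\vartheta)\cdot\frac1\chi\sum_{h=0}^{\chi-1}\cos h\vartheta .\tag{16}
$$

The pacemaker drives every vertex through $\gamma_0$. Edges into relays carry $\gamma_0$, and all other edges carry $\gamma_1$.

Both functions have degree at most $2\chi-1$ and vanish on the grid $(2\pi/\chi)\mathbb Z$. On this grid $\gamma_0'=-1$, while $\gamma_1'$ equals $-1$ at multiples of $2\pi$ and zero elsewhere. Every assignment of grid phases, or *colors*, is therefore a locked state. Its Jacobian is triangular, with diagonal entry zero for the pacemaker and at most $-1$ for all other units. Hence every such state is stable.

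Given a request, take its disjoint paths and cut them at the edges into relays. Each resulting segment has at most $s$ vertices that are not relays. It therefore receives at most $s\Delta$ edges carrying $\gamma_1$. Say that two segments conflict if such an edge joins them.

Any $q$ segments have at most $qs\Delta$ conflicts among them, so one of them takes part in at most $2s\Delta$. Removing such segments one by one and coloring in reverse order separates all conflicts with $2s\Delta+1$ colors. Give the remaining color to all vertices that lie on no path.

Apart from its link from the pacemaker, a non-source vertex on a path now has nonzero slope only on the edge from its predecessor. The pacemaker does not fluctuate. Along the path to target $j$, the linearized equations are thus

$$
\dot x_{\mathrm{source}}=-x_{\mathrm{source}}+u_{\sigma(j)},\qquad\dot x_v=-2x_v+x_{\mathrm{predecessor}} .
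$$

Row $j$ of $H(\nu)$ has exactly one nonzero entry, and (3) gives $\rho_{j\sigma(j)}=1$. Finally, $N\le1+(1+1/s)V$ and $\log r=\log K-O(\log\log K)$. Together with (15) this proves (7) for $K>K_0$. ∎

*Proof of Theorem 2 for $K\le K_0$.* It suffices to use first harmonics and $O(m\log n+n)$ units. Take the graph with $r=2$ and $\beta=1$, for which $\Delta$ is an absolute constant. Signals again enter at the sources, and we measure phases relative to a pacemaker.

Replace each edge $a\to v$ by a *gate* of two oscillators $g,g'$. With $\Gamma(\vartheta)=\cos(\vartheta+2\pi/3)$, set

$$
\begin{aligned}
\dot\phi_g&=\sin\phi_g+\sin(\phi_g-\phi_{g'})+\Gamma(\phi_g-\phi_a)-\Gamma(\phi_g),\\
\dot\phi_{g'}&=\sin\phi_{g'}+\sin(\phi_{g'}-\phi_g),\\
\dot\phi_v&=-\Delta\sin\phi_v+\sum_{g\text{ entering }v}\big[\cos(\phi_v-\phi_g)+\tfrac12\big].
\end{aligned}
$$

Put all vertices at phase zero. Put each gate at $(\phi_g,\phi_{g'})=\pm(2\pi/3,-2\pi/3)$, and call it open for the plus sign and closed otherwise. Every choice of signs is an equilibrium.

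The Jacobian is block triangular. Each gate block has diagonal entries $-1$ and off-diagonal entries $\frac12$. Each vertex has diagonal entry at most $-\Delta(1-\sqrt3/2)<0$. All these states are therefore stable.

The linear gain from $a$ to $g$ is $\sin(\phi_g+2\pi/3)$. It vanishes for a closed gate, which consequently does not fluctuate. An open gate feeds $x_a$ into the equation of $v$ with transfer function

$$
\frac34\cdot\frac{\mathrm i\nu+1}{(\mathrm i\nu+1)^2-1/4}\ne0 .
$$

Opening exactly the gates on the disjoint paths gives $\rho_{j\sigma(j)}=1$ for $j\le m$. The number of units is at most $1+(1+2\Delta)V$. ∎

*Proof of the Corollary.* For the upper bound in (i), use Theorem 2 with $m=n$. For the lower bound, (5) gives $N\ge\eta n\log n/(2\log(4K))$ when $\log n\ge4/\eta$, and $N\ge n$ covers smaller $n$. Comparing with (6) gives the statement on tuning.

The upper bounds in (ii) follow from (5), (6) and $R\le n$. For the lower bound, use Theorem 2 with the largest $m\le n$ for which the right side of (7) is at most $N$. ∎

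*Averaging of linear responses.* Theorem 3 uses the following form of classical averaging [20].

**Lemma 3.** *For positive integers $\kappa$, consider*

$$
\dot z=f(t,z)+g(\kappa t,t,z)+r_\kappa(t,z)+\varepsilon\,[B+B_\kappa(t,z)]\,u(t).
$$

*Let $f,g,r_\kappa,B_\kappa$ be smooth and $2\pi$-periodic in each time argument, and let $g$ have mean zero in its first argument. Let $r_\kappa$, $D_zr_\kappa$ and $B_\kappa$ tend to zero locally uniformly as $\kappa\to\infty$. Suppose that $\dot z=f(t,z)$ has a $2\pi$-periodic solution with all Floquet multipliers inside the unit circle.*

*Then, for large $\kappa$, the full system with $\varepsilon=0$ has such a solution too, and it converges uniformly to the given one. Its linear response to $u$ converges in mean square, uniformly in $t$, to that of $\dot z=f+\varepsilon Bu$.*

*Proof.* Let $\tilde g$ be a periodic primitive of $g$ in its first argument. The substitution $z=\tilde z+\kappa^{-1}\tilde g(\kappa t,t,\tilde z)$ tends to the identity together with its $\tilde z$-derivative. It reduces the claim to the case $g=0$.

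In that case the period maps converge in $C^1$ near the given orbit. In an adapted norm they are, for large $\kappa$, uniform contractions of a small ball into itself. Their fixed points converge, which gives the periodic solutions.

The fundamental matrices $\Phi_\kappa(t,s)$ along these solutions converge uniformly for bounded $t-s\ge0$. They also decay exponentially in $t-s$, uniformly in $\kappa$. Hence the response kernels $\Phi_\kappa(t,s)[B+B_\kappa]$ converge in $L^1(ds)$, uniformly in $t$. Minkowski's inequality and $\mathbb Eu_i^2=1$ give convergence in mean square. ∎

*Proof of Theorem 3. Step 1: the network.* Let $\Lambda$ and $\mu$ be large integers, and put $b=(n+1)\Lambda$. The clocks have phases $c_0=\mu t$ and $c_l=l\Lambda t$ for $l=1,\dots,n$. There are $n$ sources, with phases obeying

$$
\dot s_l=l\Lambda-\sin(s_l-c_l)+\varepsilon u_l .
$$

Each target, with phase $\phi$, has its own helper, with phase $\vartheta$. Writing $\Sigma=\sum_l\sin(s_l-\phi)$, set

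$$
\begin{aligned}
\dot\phi&=-1-\frac{b^2}2+\Big(1+\frac1{2\Lambda}\Big)\Sigma+\sqrt\mu\,\big[\sin(\vartheta-\phi)+b\cos(c_0-\phi)\big],\\
\dot\vartheta&=\mu+1+\frac b2\sin(\vartheta-c_0)+\sqrt\mu\,\Big[\sin(\phi-\vartheta)+\frac1\Lambda\sum_l\cos(s_l-\vartheta)\Big].
\end{aligned}\tag{17}
$$

This is a network (1) with $K=1$ and $N=4n+1$. The target–helper pairs act neither on each other nor on the sources. It therefore suffices to find, for each $i$, a stable periodic state of one pair that delivers signal $i$.

Choose $y_i\in(0,\pi/2)$ with $\sin y_i=i/(n+1)$. We use the coordinates $z=(\psi,\zeta,\xi_1,\dots,\xi_n)$ defined by

$$
\phi=c_i+\psi,\qquad y:=\vartheta-c_0=y_i+\zeta/\Lambda,\qquad s_l=c_l+\xi_l .
$$

*Step 2: the limit $\mu\to\infty$.* With $\tau=\mu t$, the system has the form

$$
\dot z=f_1(t,z)+\sqrt\mu\,p(\tau,t,z)+\varepsilon Bu,\qquad p=F(t,z)e^{\mathrm i\tau}+\text{c.c.},
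$$

where $f_1$ and $F$ do not depend on $\mu$. Substitute $z=\tilde z+\mu^{-1/2}q(\tau,t,\tilde z)$ with $q=-\mathrm iFe^{\mathrm i\tau}+\text{c.c.}$ Since $\partial_\tau q=p$, Taylor expansion gives

$$
\dot{\tilde z}=f_1+(D_zp)\,q+O(\mu^{-1/2})+\varepsilon\,[B+O(\mu^{-1/2})]\,u .
$$

The error bounds hold locally uniformly, also after differentiation in $\tilde z$. This is the form required in Lemma 3, with $\kappa=\mu$. The $\tau$-average of $(D_zp)\,q$ is $-2\operatorname{Im}[(D_zF)\bar F]$.

This expression is covariant under our affine change of coordinates, so we may evaluate it in the variables $(\phi,y)$. Put

$$
U=e^{\mathrm iy}+\mathrm ib,\qquad W=e^{\mathrm i\phi}+\frac{\mathrm i}\Lambda Z,\qquad Z=\sum_le^{\mathrm is_l}.
$$

The only nonzero components of $F$ are $F_\phi=Ue^{-\mathrm i\phi}/(2\mathrm i)$ and $F_y=-\bar We^{\mathrm iy}/(2\mathrm i)$. The averaged contributions to $\dot\phi$ and $\dot y$ are, respectively,

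$$
\begin{aligned}
\tfrac12|U|^2+\tfrac12\operatorname{Re}(We^{-\mathrm i\phi})&=1+\frac{b^2}2+b\sin y-\frac{\Sigma}{2\Lambda},\\
-\tfrac12|W|^2-\tfrac12\operatorname{Re}(\bar Ue^{\mathrm iy})&=-1-\frac b2\sin y+\frac\Sigma\Lambda-\frac{|Z|^2}{2\Lambda^2}.
\end{aligned}
$$

Adding the remaining terms of (17) gives the averaged system

$$
\dot\phi=b\sin y+\Sigma,\qquad\dot y=\frac\Sigma\Lambda-\frac{|Z|^2}{2\Lambda^2}.\tag{18}
$$

*Step 3: the limit $\Lambda\to\infty$.* Put $a=(n+1)\cos y_i>0$. In the coordinates $z$, system (18) reads

$$
\dot\psi=a\zeta+\Sigma+O(1/\Lambda),\qquad\dot\zeta=\Sigma+O(1/\Lambda),\qquad\Sigma=\sum_l\sin\big((l-i)\Lambda t+\xi_l-\psi\big).
$$

The error bounds again hold locally uniformly, together with their $z$-derivatives. The terms with $l\ne i$ have mean zero in $\Lambda t$. This is the form required in Lemma 3, with $\kappa=\Lambda$ and limit

$$
\dot\psi=a\zeta+\sin(\xi_i-\psi),\qquad\dot\zeta=\sin(\xi_i-\psi),\qquad\dot\xi_l=-\sin\xi_l+\varepsilon u_l.\tag{19}
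$$

The eigenvalues at the origin of (19) are $-1$ and the roots of $X^2+X+a$. All have negative real part. The linear response $x_\psi$ depends only on $u_i$, with transfer function

$$
\frac{\mathrm i\nu+a}{(a-\nu^2+\mathrm i\nu)(\mathrm i\nu+1)}\neq0 .
$$

Thus $u_i(t)$ lies in the closed span of the increments of $x_\psi$. Fix a finite linear combination of increments $x_\psi(t+t')-x_\psi(t+t'')$ that estimates $u_i(t)$ with root-mean-square error below $\sqrt\delta/3$. By stationarity, the same combination works for all $t$.

*Step 4: choice of parameters.* By Lemma 3, we can fix $\Lambda$ so large that (18) has an exponentially stable periodic state for which this estimator has error below $2\sqrt\delta/3$ at all times. Applying Lemma 3 again, we then fix $\mu$ so large that (17) has such a state with error below $\sqrt\delta$. Undoing the substitution of Step 2 changes the response only by a factor $I+O(\mu^{-1/2})$, which is absorbed in this choice.

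There are finitely many $i$, so one choice of $\Lambda$ and $\mu$ serves them all. Placing pair $j$ in its state for $i=\sigma(j)$ gives $\rho_{j\sigma(j)}\ge1-\delta$ for every $j$. ∎
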